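# Generating Samples from Arbitrarily Strong Tilts: Minimax Wasserstein Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ samples from an unknown distribution on the unit ball of $\mathbb R^d$ and wish to generate from its exponential tilt by $\theta$. Mandal et al. bounded the Wasserstein error of reweighing by a quantity exponential in $|\theta|$, and asked for lower bounds and for a polynomial sample complexity. We consider distributions that give mass at least $ar^k$ to balls of radius $r$ centred in their support. We determine the minimax risk in $\mathcal W_p^p$ for every sample size, every tilt strength, and every amount of randomness in the tilt's direction. The bounds match up to constants, apart from a logarithm at one value of $p$. For $2<k\le d$ and a fixed tilt, accuracy $\varepsilon$ in $\mathcal W_1$ costs $\varepsilon^{-k}+|\theta|^k\varepsilon^{-2}$ samples. If the direction is randomly perturbed by a relative amount $\rho$, the cost stops growing with $|\theta|$ and saturates at $(\rho\varepsilon^2)^{-k}$. For the uniform distribution on a convex body in dimension $d\ge3$, the worst error along a ray of tilts is comparable to the diameter of the cap of mass $1/n$. The corresponding minimax rate for a random direction is $n^{-1/(2d-1)}$. The lower bounds apply to every sampler, including every diffusion model.

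## 1. INTRODUCTION

Stress tests in finance and climate modelling call for samples from a tilted distribution $\mu_\theta(dx)\propto e^{\theta\cdot x}\mu(dx)$, when data are available only from $\mu$. The scenarios of interest are often extreme, so it matters how the required amount of data grows with $|\theta|$.

Mandal et al. [1] study a two-step algorithm for this task.

1. Reweigh the data $X_1,\dots,X_n$ to form the plug-in estimator $\mu_{n,\theta}\propto\sum_i e^{\theta\cdot X_i}\delta_{X_i}$.
2. Train a diffusion model on $\mu_{n,\theta}$.

Their guarantee for the second step rests on a Wasserstein bound for the first. That bound carries the factor $C_w=\mathbb Ee^{2\theta\cdot X}\,\mathbb Ee^{-2\theta\cdot X}$, which grows exponentially in $|\theta|$. They ask which lower bounds hold, and they anticipate a polynomial sample complexity for bounded distributions with well-behaved tails [1, Section 3.3 and Section 5, questions (c) and (e)].

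We answer both questions. There are three regimes.

1. With no assumption beyond bounded support, exponentially many samples are necessary (Proposition 1, which is elementary).
2. Under a polynomial lower bound on the mass of small balls, a fixed tilt has polynomial cost. We find the polynomial (Theorems 1 and 2).
3. Under the same assumption, a tilt with a slightly random direction has a cost that is **bounded uniformly in its strength**. We find this cost as well (Corollary 1).

For uniform distributions on convex bodies, we also determine the error for each individual body and direction (Theorems 3 and 4).

The closest earlier work is as follows. Iyer et al. [2] study the plug-in estimator in the Kolmogorov–Smirnov distance. They show that the sample size grows polynomially with the tilt for bounded distributions with regular tails, and faster for unbounded ones. Chatterjee and Diaconis [3] identify the exponential of the KL divergence as the sample size for importance sampling. Block and Shetty [4] obtain sharp sample complexities for normalizing constants and total variation sampling in terms of coverage. When $\mu$ has a density, the sample sizes in these results diverge with the tilt.

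In the Wasserstein distance, Coste and Goldman [5] show that importance sampling from a density $f$ to a density $g$ has cost of order $n^{-p/d}\int gf^{-p/d}$ as $n\to\infty$. Their densities are fixed and bounded above and below, and their lower bound concerns that one estimator. Dragomir, Portier and Priser [6] bound the error of weighted averages at large inverse temperature, and use the concentration of the target to reduce this error. They assume a unique nondegenerate optimum and a sample size that grows with the inverse temperature. Our bounds need neither condition. They remain sharp after the weights have collapsed onto a single data point.

Several of our tools are established. The multiscale coupling comes from the untilted theory [7, 8], and the testing arguments are those of Le Cam and Assouad [9]. The use of a random field and convexity of the free energy to concentrate a Gibbs measure is standard for spin glasses [10]. Lemma 4 is a variant of the square-root stability of gradients of convex functions [11]. Caps of mass $1/n$ are central to the theory of random polytopes [12].

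Section 2 gives the minimax risk, Section 3 treats convex bodies, and Section 4 returns to diffusion. All proofs are in Appendix A.

## 2. ON THE MINIMAX RISK OF TILTING

Throughout, $d\ge2$, $p\ge1$, and $B$ is the closed unit ball of $\mathbb R^d$. We write $\mathcal W_p$ for the Wasserstein distance and $\mathcal T_p=\mathcal W_p^p$. Constants $c,C$, and those implicit in $\asymp$, depend only on $d$, $p$ and the parameters of the class of distributions.

### 2.1. THE MODEL

Fix a unit vector $u$, a strength $t\ge1$ and a perturbation level $\rho\in[0,1]$. The tilt is
$$\theta=t\big((1-\rho)u+\rho Z\big),\qquad Z\text{ uniform on }B\text{ and independent of the data}.\tag{1}$$
Thus $\rho=0$ gives the fixed tilt $tu$, and $\rho=1$ gives a tilt uniform on the ball of radius $t$.

A *sampler* is any measurable rule, possibly randomized, that maps $(X_1,\dots,X_n,\theta)$ to a probability measure $\hat\nu$. This measure is the law of a generated point given the training data. The risk is $\mathbb E\,\mathcal T_p(\hat\nu,\mu_\theta)$, where the expectation includes $Z$.

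Some assumption on $\mu$ is needed.

**Proposition 1.** *If $n\le e^t$, every sampler has risk at least $c$ for some probability measure $\mu$ on $B$.*

The obstruction is a very light piece of the support lying far from the rest. We exclude it by the standardness condition of set estimation [13].

**Assumption 1.** *For some $k\ge1$ and $a>0$, the measure $\mu$ is supported in $B$ and*
$$\mu(B(x,r))\ge ar^k\qquad\text{for all }x\in\operatorname{supp}\mu,\ 0<r\le1 .$$

Let $\mathcal P_{k,a}$ be this class. Densities bounded below on a convex body satisfy the assumption with $k=d$. Densities bounded below on a compact smooth $k$-dimensional submanifold also satisfy it. So do the linear images of products of $\mathrm{Beta}(\alpha_i,\beta_i)$ laws in the experiments of [1], after rescaling, with $k=\sum_i\max(\alpha_i,\beta_i)$.

### 2.2. MATCHING UPPER AND LOWER BOUNDS

Put
$$s=\min(k,d),\qquad \tau=\min(t,n^{1/k}),\qquad m=n/\tau^k\ge1 .$$
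Here $\tau$ is the strength truncated at the resolution of the sample, and $m$ is an effective sample size. Define
$$\Psi_p(n,t,\rho)=\frac{m^{-1/2}}{(1+\rho\tau)^{\min(p/2,\,1)}}+\frac{m^{-p/s}}{\tau^{p}}.\tag{2}$$

**Theorem 1 (Upper bound).** *Let $\mu\in\mathcal P_{k,a}$ and $p\ne s/2$. For all $n,t,\rho,u$,*
$$\mathbb E\,\mathcal T_p(\mu_{n,\theta},\mu_\theta)\le C\,\Psi_p(n,t,\rho).$$
*For $p=s/2$, this holds with the second term of (2) multiplied by $\log(1+m)$. The same bounds hold when the exponent $\theta\cdot x$ is replaced by $t\big((1-\rho)\,u\cdot g(x)+\rho Z\cdot x\big)$, for any 1-Lipschitz map $g$.*

**Theorem 2 (Lower bound).** *There is $a_0=a_0(d,k)>0$ such that, for $a\le a_0$, all $n,t,\rho,u$ and every sampler,*
$$\sup_{\mu\in\mathcal P_{k,a}}\mathbb E\,\mathcal T_p(\hat\nu,\mu_\theta)\ge c\,\Psi_p(n,t,\rho).$$

For $p\neq s/2$, the plug-in estimator is therefore minimax up to a constant at every strength, with no tuning. By comparison, [1, Theorem 1] concerns a fixed $\theta$, the Kolmogorov–Smirnov distance, and the limit $n\to\infty$.

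**Corollary 1.** *Let $a\le a_0$.*

1. *Let $2<k\le d$ and let $\varepsilon$ be below a small constant. The least $n$ for which the minimax $\mathcal W_1$ risk is at most $\varepsilon$ satisfies*
$$n\asymp\varepsilon^{-k}+\min\Big\{\frac{t^k}{(1+\rho t)\,\varepsilon^{2}},\ \frac1{(\rho\varepsilon^2)^{k}}\Big\}.$$
2. *Let $k\ge2$. For every $p\ge1$, including $p=s/2$,*
$$\sup_{t\ge1}\ \inf_{\hat\nu}\ \sup_{\mu\in\mathcal P_{k,a}}\mathbb E\,\mathcal T_p(\hat\nu,\mu_\theta)\asymp(1+\rho n^{1/k})^{-\min(p/2,\,1)} .$$

At $\rho=0$, part 1 reads $\varepsilon^{-k}+t^k\varepsilon^{-2}$. The cost of the tilt is added to the untilted cost $\varepsilon^{-k}$, whereas the bound in [1] multiplies the two. At $\rho=1$ the cost never exceeds the order $\varepsilon^{-2k}$. So a tilt in a random direction at worst squares the sample size, however strong it is, and this squaring cannot be avoided.

The target is always the tilt by the perturbed vector $\theta$. Theorem 2 with $\rho=0$ shows that no comparable guarantee exists for the unperturbed one.

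### 2.3. LOCALIZATION OF THE REWEIGHED SAMPLE

The main step in Theorem 1 is that the true tilt and the reweighed sample concentrate around the same point. Let $\nu_z$ and $\nu_{n,z}$ be these two measures when $Z=z$, with the general exponent of Theorem 1. Let $b(z)$ be the mean of $\nu_z$.

**Proposition 2.** *Let $\mu\in\mathcal P_{k,a}$. There is a deterministic function $\omega:B\to(0,1]$ with $\mathbb E\,\omega(Z)^2\le C/(1+\rho\tau)$ such that, for all $z\in B$ and $q\ge1$,*
$$\int|x-b(z)|^q\,d\nu_z+\mathbb E\int|x-b(z)|^q\,d\nu_{n,z}\le C_q\,\omega(z)^q .$$

For strong tilts, the normalizing constant cannot be estimated to within a constant factor. Its logarithm can still be estimated to within $O(t/\tau)$. We compare the true and empirical log-partition functions at three points on a line, with a spacing adapted to the local curvature. This controls an exponential moment of $\nu_{n,z}$ and loses no logarithm.

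For Theorem 2, we hang thin columns of mass from a parabola. The tilt selects the columns whose tips are highest in its direction, and the data cannot resolve the masses of these tips. Many close columns are hardest for $p<2$, and two distant columns are hardest for $p>2$. This explains the exponent $\min(p/2,1)$.

## 3. ON TILTING A CONVEX BODY

The hard distributions in Theorem 2 are irregular. We now show that almost the same slowdown occurs for uniform distributions on convex sets.

Let $d\ge3$ and $n\ge2$. Let $\mathcal K$ be the class of convex bodies $K\subset B$ that contain a ball of a fixed radius $r_*\in(0,1/2]$, and let $\mu$ be uniform on $K$. For a unit vector $u$, let $D_n(u)$ be the diameter of the cap $\{x\in K:u\cdot x\ge\text{const}\}$ that has $\mu$-mass $1/n$.

**Theorem 3 (Every body and direction).** *For all $K\in\mathcal K$ and all $u$,*
$$\sup_{t>0}\ \mathbb E\,\mathcal W_1(\mu_{n,tu},\mu_{tu})\asymp D_n(u).$$
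*Moreover, $K$ contains two convex bodies, each of volume at least $(1-1/n)\operatorname{vol}K$, with the following property. For all large $t$, every sampler has $\mathcal W_1$ risk at least $D_n(u)/16$ at the tilt $tu$ for one of their two uniform distributions.*

For a ball, $D_n(u)\asymp n^{-1/(d+1)}$. For a fixed polytope, $D_n(u)$ has order $n^{-1/d}$ if $u$ exposes a vertex, and it does not tend to zero otherwise. The next result identifies the worst body for a typical direction.

**Theorem 4 (Random direction).** *Let $U$ be uniform on the unit sphere. Every $K\in\mathcal K$ satisfies $\mathbb ED_n(U)\le Cn^{-1/(2d-1)}$. Conversely, for each $n$, all large $t$ and every sampler,*
$$\sup_{K\in\mathcal K}\mathbb E\,\mathcal W_1(\hat\nu,\mu_{tU})\ge c\,n^{-1/(2d-1)} .$$

Convexity thus improves the exponent $1/(2d)$ of Corollary 1 only to $1/(2d-1)$. The extremal bodies have a sharp circular ridge.

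## 4. ON THE CONSEQUENCES FOR DIFFUSION

The lower bounds above apply to any diffusion model built from the $n$ samples. This includes reweighed training, guidance, and repeated retraining on generated data. We now record that an idealized diffusion attains them.

For a measure $\alpha$, let $\alpha P_T$ be the law of $e^{-T}X+\sqrt{1-e^{-2T}}\,G$, where $X\sim\alpha$ and $G$ is an independent standard Gaussian. This is the Ornstein–Uhlenbeck forward process. Run the reverse equation with the exact scores of the process started from $\mu_{n,\theta}$, which minimize the reweighed denoising loss. Start from $N(0,I)$ at time $T\ge1$, and stop at time $T_0\in(0,1]$. Let $\hat q$ be the output law, and let $\bar q$ be its image under projection onto $B$.

**Corollary 2.** *For $\mu\in\mathcal P_{k,a}$, with the same logarithmic correction as in Theorem 1,*
$$\mathbb E\,\mathcal T_p(\bar q,\mu_\theta)\le C\big(\Psi_p+T_0^{p/2}+e^{-T}\big),\qquad \mathbb E\,\mathrm{TV}(\hat q,\mu_\theta P_{T_0})\le C\big(T_0^{-1/2}\Psi_1+e^{-T}\big).$$

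For learned scores, [1, Theorem 4] depends on the sample size through an upper bound on $\mathbb E\,\mathcal T_p(\mu_{n,\theta},\mu_\theta)$. On $\mathcal P_{k,a}$, Theorem 1 replaces that bound, and Theorem 2 shows how small any replacement can be.

## 5. CONCLUSION AND FUTURE WORK

Under Assumption 1, the exponential dependence on the tilt in [1] improves to a polynomial one. For a randomly perturbed direction it improves to a bounded one. The resulting rates are optimal among all samplers, apart from the logarithm noted below. The following questions remain.

(a) At $p=s/2$, Theorems 1 and 2 differ by a factor $\log(1+m)$ in one term. We have not determined the correct power of this logarithm.

(b) We have not optimized the dependence of the constants on $d$, $k$ and $a$.

(c) Corollary 2 uses exact empirical scores and continuous time. Whether trained networks achieve rates uniform in the tilt is open.

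## APPENDIX A. PROOFS

We write $\mu_n$ for the empirical measure and $\|\cdot\|_q$ for the $L^q$ norm over the sample. Let $\mathcal Q_r$ be the grid of cubes $r(i+[0,1)^d)$, $i\in\mathbb Z^d$.

### A.1. STANDARD TOOLS

**Lemma 1.** *Let $\alpha,\beta$ be probability measures on $B$. Let $b\in\mathbb R^d$, $r_0>0$ and $r_l=2^{-l}r_0$. For every integer $J\ge0$,*
$$\mathcal T_p(\alpha,\beta)\le C\Big[r_J^p+\sum_{l=0}^Jr_l^p\sum_{Q\in\mathcal Q_{r_l}}|\alpha(Q)-\beta(Q)|+\sum_{Q\in\mathcal Q_{r_0}}\operatorname{dist}(b,Q)^p\,|\alpha(Q)-\beta(Q)|\Big].$$

*Proof.* Match as much mass as possible inside each cube of side $r_J$. This costs at most $Cr_J^p$. Then match as much of the remainder as possible inside each parent cube, and continue up to side $r_0$.

After level $l$, the unmatched mass in a cube $Q\in\mathcal Q_{r_l}$ is $|\alpha(Q)-\beta(Q)|$. The next step moves mass by at most $Cr_l$. After level $0$, match what remains arbitrarily, using $|x-x'|^p\le C(\operatorname{dist}(b,Q)^p+\operatorname{dist}(b,Q')^p+r_0^p)$ for $x\in Q$ and $x'\in Q'$. ∎

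Let $\nu$ be a tilt of $\mu$, and put $w=d\nu/d\mu$. Let $\tilde\nu=w\mu_n$ and $\bar w=\tilde\nu(B)$, so that the plug-in estimator is $\nu_n=\tilde\nu/\bar w$. For every Borel set $A$,
$$\|\tilde\nu(A)-\nu(A)\|_2^2\le\frac1n\int_Aw^2d\mu,\qquad|\nu_n(A)-\nu(A)|\le|\tilde\nu(A)-\nu(A)|+|1-\bar w|\,\nu_n(A).\tag{3}$$
Set $e(Q)=\mathbb E|\tilde\nu(Q)-\nu(Q)|$. For any grid, $|1-\bar w|\le\sum_Q|\tilde\nu(Q)-\nu(Q)|$. Hence Lemma 1, (3) and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathcal T_p(\nu_n,\nu)\le C\Big[r_J^p+\sum_{l=0}^Jr_l^p\sum_{Q\in\mathcal Q_{r_l}}e(Q)+\sum_{Q\in\mathcal Q_{r_0}}\operatorname{dist}(b,Q)^pe(Q)+\|1-\bar w\|_2\Big\|\int|x-b|^pd\nu_n\Big\|_2\Big].\tag{4}$$

**Lemma 2.** *Let $P,P'$ be two laws for the data, and let $\nu,\nu'$ be two targets. Every sampler satisfies*
$$\mathbb E_P\,\mathcal T_p(\hat\nu,\nu)+\mathbb E_{P'}\,\mathcal T_p(\hat\nu,\nu')\ge2^{1-p}\,\mathcal T_p(\nu,\nu')\,\big(1-\mathrm{TV}(P,P')\big).$$

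*Proof.* Integrate $\mathcal T_p(\nu,\nu')\le2^{p-1}(\mathcal T_p(\hat\nu,\nu)+\mathcal T_p(\hat\nu,\nu'))$ against $P\wedge P'$. ∎

*Proof of Proposition 1.* Compare $\delta_{-u}$ with $(1-\frac1{2n})\delta_{-u}+\frac1{2n}\delta_u$. The laws of the two samples are within $1/2$ in total variation. With probability at least $c$ we have $Z\cdot u\ge1/2$, and then $\theta\cdot u\ge t/2$. Since $n\le e^t$, the second tilt then gives mass at least $1/3$ to $u$. Apply Lemma 2. ∎

### A.2. LOCALIZATION: PROOF OF PROPOSITION 2

For $Q\in\mathcal Q_r$, let $Q^*$ be the concentric closed cube of side $3r$. Each point lies in at most $4^d$ of these cubes. If $r\le1$ and $Q$ meets $\operatorname{supp}\mu$, then $\mu(Q^*)\ge ar^k$. In this subsection and the next, sums run only over cubes that meet the support.

**Lemma 3.** *Let $\mu\in\mathcal P_{k,a}$ and let $\phi$ be $2t$-Lipschitz. Put $R=\int e^\phi d\mu_n\big/\int e^\phi d\mu$. Then $\|\log R\|_q\le C_q\,t/\tau$ for every $q\ge1$.*

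*Proof.* Since $\mathbb ER=1$, we have $\mathbb P(\log R>\lambda)\le e^{-\lambda}$.

For the lower tail, let $1\le\lambda\le\tau$ and $r=\lambda/\tau$. Choose a point $x_Q\in Q\cap\operatorname{supp}\mu$ for each cube $Q\in\mathcal Q_r$. The function $\phi$ oscillates by at most $Ctr$ on $Q^*\cap B$. Therefore
$$R\ge4^{-d}e^{-Ctr}\sum_Q\pi_Q\frac{\mu_n(Q^*)}{\mu(Q^*)},\qquad\text{where }\pi_Q\propto e^{\phi(x_Q)}\mu(Q^*),\quad\sum_Q\pi_Q=1 .$$
As $n\ge\tau^k$, we have $n\mu(Q^*)\ge a\lambda^k\ge a\lambda$. By the Chernoff bound, each ratio in the sum is below $1/2$ with probability at most $e^{-a\lambda/8}$. By Markov's inequality, the cubes where this happens have $\pi$-mass above $1/2$ with probability at most $2e^{-a\lambda/8}$. Outside this event the sum is at least $1/4$. Thus
$$\mathbb P(-\log R>C\lambda t/\tau)\le2e^{-a\lambda/8}.$$
This also holds for $\lambda>\tau$, because $|\log R|\le4t$ always. Integrate the two tails, using $t/\tau\ge1$. ∎

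**Lemma 4.** *Let $f:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz, and let $H>0$. Let $\eta(z)$ be the largest $\eta\in(0,1]$ with $f(z+\eta)+f(z-\eta)-2f(z)\le H$. Then*
$$\int_{-1}^1\eta(z)^{-2}\,dz\le2+16L/H .$$

*Proof.* The measure $f''$ has mass at most $2L$, and
$$\Delta(z,\eta):=f(z+\eta)+f(z-\eta)-2f(z)=\int(\eta-|y-z|)_+\,f''(dy).\tag{5}$$
If $|y-z|<\eta(z)$, then (5) gives $\Delta(y,\eta(z)-|y-z|)\le\Delta(z,\eta(z))\le H$. Hence $\eta(y)\ge\eta(z)-|y-z|$ for all $y,z$, so $\eta$ is 1-Lipschitz.

Where $\eta(z)<1$, continuity gives $\Delta(z,\eta(z))=H$. Therefore
$$H\int_{\{\eta<1\}}\eta(z)^{-2}dz\le\int f''(dy)\int\frac{(\eta(z)-|y-z|)_+}{\eta(z)^2}\,dz .$$
Wherever the inner integrand is positive, its numerator is at most $\eta(y)$, and $\eta(z)\ge\max(|y-z|,\eta(y)/2)$. So the inner integral is at most
$$\eta(y)\int_{\mathbb R}\max(|v|,\eta(y)/2)^{-2}dv=8 .$$
The set $\{\eta=1\}\cap[-1,1]$ contributes at most $2$. ∎

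*Proof of Proposition 2.* If $\rho\tau\le1$, take $\omega=1$. Suppose that $\rho\tau>1$. For $z\in\mathbb R^d$, put
$$\phi_z(x)=t\big((1-\rho)u\cdot g(x)+\rho z\cdot x\big),\qquad\Lambda(z)=\log\int e^{\phi_z}d\mu,\qquad\Lambda_n(z)=\log\int e^{\phi_z}d\mu_n .$$
The function $\Lambda$ is convex with gradient $t\rho\,b(z)$, so it is $t\rho$-Lipschitz. Apply Lemma 4 with $H=t/\tau$ on every line parallel to the basis vector $e_i$. This gives deterministic functions $\eta_i$, and by Fubini's theorem
$$\mathbb E\,\eta_i(Z)^{-2}\le C(1+\rho\tau).\tag{6}$$

Fix $z\in B$ and $i$. Write $b=b(z)$, $\eta=\eta_i(z)$ and $\lambda=t\rho\eta$. Then
$$\log\int e^{\pm\lambda(x_i-b_i)}d\nu_z=\Lambda(z\pm\eta e_i)-\Lambda(z)\mp\eta\,\partial_i\Lambda(z).$$
These two numbers are nonnegative and their sum is at most $H$. So each is at most $H$.

Replacing $\nu_z$ by $\nu_{n,z}$, with the same $b$, changes them by
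$$(\Lambda_n-\Lambda)(z\pm\eta e_i)-(\Lambda_n-\Lambda)(z).$$
For $|z'|\le2$ the function $\phi_{z'}$ is $2t$-Lipschitz. By Lemma 3, these changes have $L^q$ norm at most $C_qH$. Hence
$$A:=\log\int e^{\lambda|x_i-b_i|}d\nu_{n,z}\qquad\text{satisfies}\qquad\|A\|_q\le C_qH .$$
Markov's inequality gives $\nu_{n,z}\{\lambda|x_i-b_i|>A+y\}\le e^{-y}$ for $y\ge0$. Since $H\ge1$, it follows that
$$\mathbb E\int|x_i-b_i|^qd\nu_{n,z}\le C_q(H/\lambda)^q=C_q(\rho\tau\eta)^{-q}.$$
The same argument applies to $\nu_z$. Since also $|x-b|\le2$, we may take $\omega=\min\{1,\max_i(\rho\tau\eta_i)^{-1}\}$. By (6), $\mathbb E\,\omega(Z)^2\le C/(1+\rho\tau)$. ∎

### A.3. THE UPPER BOUND: PROOF OF THEOREM 1

Jensen's inequality for $p\le2$, and the bound $\omega\le1$ for $p\ge2$, give
$$\mathbb E\,\omega(Z)^p\le C(1+\rho\tau)^{-\min(p/2,1)}.\tag{7}$$
Fix $Z=z$ and drop it from the notation.

If $t\ge n^{1/k}$, then $m=1$. Transporting through $\delta_b$ and using Proposition 2 gives $\mathbb E\,\mathcal T_p(\nu_n,\nu)\le C\omega^p$. Together with (7), this settles the case.

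Now let $t<n^{1/k}$, so that $\tau=t$. Let $Q\in\mathcal Q_r$ with $r\le1/t$. The weight $w$ varies by at most a constant factor on $Q^*\cap B$, so $w\le C\nu(Q^*)/\mu(Q^*)$ there. By (3), for $A\subset Q$,
$$\|\tilde\nu(A)-\nu(A)\|_2\le\frac{C\,\nu(Q^*)}{\sqrt{nr^k}}\sqrt{\frac{\mu(A)}{\mu(Q^*)}}.\tag{8}$$

Take $r_0=1/t$. We use (8) in two ways, together with $\sum_Q\nu(Q^*)\le4^d$. First, with $r=r_l$ and $A=Q$, it bounds $\sum_{Q\in\mathcal Q_{r_l}}e(Q)$ by $C2^{lk/2}m^{-1/2}$. Second, take $r=r_0$ and let $A$ range over the $2^{ld}$ subcubes of $Q$ of side $r_l$. The Cauchy–Schwarz inequality then bounds the same sum by $C2^{ld/2}m^{-1/2}$. Thus
$$\sum_{Q\in\mathcal Q_{r_l}}e(Q)\le C\,2^{ls/2}m^{-1/2}.$$

With $r=r_0$ and $A=Q$, (8) also yields $\|1-\bar w\|_2\le Cm^{-1/2}$ and
$$\sum_{Q\in\mathcal Q_{r_0}}\operatorname{dist}(b,Q)^pe(Q)\le Cm^{-1/2}\int(|x-b|+C/t)^pd\nu\le Cm^{-1/2}(\omega^p+t^{-p}).$$
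By Proposition 2 with $q=2p$, the last term of (4) is at most $Cm^{-1/2}\omega^p$. Choosing $J=\lceil s^{-1}\log_2m\rceil$ in (4), we obtain
$$\mathbb E\,\mathcal T_p(\nu_n,\nu)\le C\Big[m^{-1/2}\omega^p+t^{-p}m^{-p/s}+t^{-p}m^{-1/2}\sum_{l=0}^J2^{l(s/2-p)}\Big].$$
If $p\ne s/2$, the last term is at most $Ct^{-p}(m^{-1/2}+m^{-p/s})$. If $p=s/2$, it is at most $Ct^{-p}m^{-p/s}\log(1+m)$. To finish, average over $z$, and use (7) together with
$$\tau^{-p}\le2(1+\rho\tau)^{-\min(p/2,1)}.\tag{9}$$
∎

### A.4. THE LOWER BOUND: PROOF OF THEOREM 2

By rotation, assume that $u=e_1$. Put $h=1/(4\tau)$. We work on the event $Z_1\ge1/2$, where $t/2\le\theta_1\le t$. The two terms of (2) come from two constructions.

**First term: the distributions.** Fix an integer $1\le J\le\sqrt{1+\rho\tau}$, and put $\ell=1/(4J)$. Then $h\le\ell$ and $\tau\ell\ge\sqrt\tau/6$. Let $\epsilon=m^{-1/2}$ if $m\ge4$, and $\epsilon=1$ otherwise. Set
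$$\beta_+=h^k/2,\qquad\beta_-=(1-\epsilon)\beta_+ .$$
Thus $\beta_-$ is either $0$ or at least $h^k/4$.

Let $\gamma$ be the measure on $[h,h+\ell]$ with $\gamma([h,h+y])=y^k/2$. Define
$$\kappa_\pm=\beta_\pm\delta_0+\gamma+\alpha_\pm\delta_{h+\ell},$$
where $\alpha_\pm$ makes the total mass $1/(J+1)$. Since $1/(J+1)\ge2\ell$, we have $\alpha_\pm\ge\ell$.

For $j=0,\dots,J$, let $v_j=-\rho(j\ell)^2e_1+j\ell e_2$. For $\sigma\in\{+,-\}^{J+1}$, let *column $j$* be the image of $\kappa_{\sigma_j}$ under $y\mapsto v_j-ye_1$. Let $\mu^\sigma$ be the sum of the columns. It is a probability measure on $B$.

We check Assumption 1 at a point $x$ of column $j$.

- Suppose that $r\le4\ell$ and $x$ has depth $y\in[h,h+\ell]$. The ball $B(x,r)$ has $\gamma$-mass at least $\min(r,\ell)^k/2\ge(r/4)^k/2$.
- Suppose that $r\le4\ell$ and $x$ is a tip of positive mass. If $r\le2h$, the tip alone has mass at least $(r/2)^k/4$. If $r>2h$, the ball has $\gamma$-mass at least $\min(r/2,\ell)^k/2\ge(r/4)^k/2$.
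- Suppose that $4\ell<r\le1$. The bottom atom of column $j$ is within $r/2$ of $x$, and consecutive bottom atoms are within $2\ell$ of each other. So the ball contains at least $r/(4\ell)$ bottom atoms, and has mass at least $r/4$.

Hence $\mu^\sigma\in\mathcal P_{k,a}$ for $a\le4^{-k-1}$.

If $\sigma$ and $\sigma'$ differ in one sign, then
$$\int\big(\sqrt{d\mu^\sigma}-\sqrt{d\mu^{\sigma'}}\big)^2\le\frac{(\epsilon\beta_+)^2}{\beta_+}+\frac{(\epsilon\beta_+)^2}{\ell}\le\epsilon^2h^k\le\frac1n .$$
The Hellinger affinity of the two sample laws is thus at least $(1-\frac1{2n})^n\ge1/2$. Le Cam's inequality, $1-\mathrm{TV}\ge\frac12(\text{affinity})^2$ [9, Lemma 2.3], gives $1-\mathrm{TV}\ge1/8$.

**First term: the tilts.** Let $M_\pm=\int e^{-\theta_1y}\kappa_\pm(dy)$. Since $\theta_1\ge\tau/2$, the depths $y\ge h$ contribute at most
$$e^{-\theta_1h}\big(\tfrac12\Gamma(k+1)\theta_1^{-k}+e^{-\theta_1\ell}\big)\le Ce^{-\theta_1h}h^k.\tag{10}$$
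So $M_+\asymp h^k$, and
$$M_+-M_-=\epsilon\beta_+\big(1-e^{-\theta_1(h+\ell)}\big)\ge c\epsilon M_+,\qquad M_-\le Ce^{-\theta_1h}M_+ .\tag{11}$$
When $m<4$, the second bound follows from (10) and $\beta_-=0$. When $m\ge4$, it follows from $t=\tau$, which gives $\theta_1h\le1/4$.

Put $\xi=tZ_2/(2\theta_1)$. Completing the square in $\theta\cdot v_i$ shows that the tilted mass of column $i$ is proportional to $G_iM_{\sigma_i}$, where
$$G_i=\exp\big(-\rho\theta_1(i\ell-\xi)^2\big).$$

Let $\zeta=J^2/(1+\rho\tau)\le1$. Let $\mathcal G$ be the event that $Z_1\ge1/2$ and that $\xi$ is within $\zeta\ell/2$ of one of the midpoints $(i+\frac12)\ell$, $0\le i<J$. For each $Z_1\in[\frac12,\frac34]$, the admissible values of $Z_2$ form a subset of $[0,\frac12]$ of length at least $\zeta/4$. The density of $(Z_1,Z_2)$ is bounded below on this rectangle, so $\mathbb P(\mathcal G)\ge c\zeta$.

Fix $Z\in\mathcal G$. Let $j,j'$ be the indices on the two sides of that midpoint, with $j\ell$ the nearer to $\xi$. Then
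$$G_{j'}\ge e^{-\theta_1h}G_j,\qquad\sum_iG_i\le CG_j.\tag{12}$$
The first bound holds because $\rho[(j'\ell-\xi)^2-(j\ell-\xi)^2]\le\rho\zeta\ell^2\le h$. The second is trivial for $J=1$. For $J\ge2$ we have $\rho\tau\ge J^2/2$, so $\rho\theta_1\ell^2\ge1/64$. The bound then follows from
$$(i\ell-\xi)^2-(j\ell-\xi)^2\ge\ell^2|i-j|(|i-j|-1).$$

Fix all signs except $\sigma_j$, with $\sigma_{j'}=+$. Put $A_\pm=G_jM_\pm$ and $R=\sum_{i\ne j}G_iM_{\sigma_i}$. By (11) and (12), $cA_-\le R\le CA_+$. So flipping $\sigma_j$ changes the tilted mass of column $j$ by
$$\frac{A_+}{A_++R}-\frac{A_-}{A_-+R}=\frac R{A_-+R}\cdot\frac{A_+-A_-}{A_++R}\ge c\epsilon .$$
Distinct columns are at least $\ell$ apart. Hence the cost $\mathcal T_p$ between the two tilts is at least $c\epsilon\ell^p$.

Now draw $\sigma$ uniformly, independently of $Z$. For each $Z\in\mathcal G$, pair the sign vectors by flipping $\sigma_j$. Half of the pairs have $\sigma_{j'}=+$. By Lemma 2, the average risk is at least
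$$c\,\zeta\epsilon\ell^p\ge c\,m^{-1/2}\frac{J^{2-p}}{1+\rho\tau}.$$
Take $J=\lfloor\sqrt{1+\rho\tau}\rfloor$ if $p\le2$, and $J=1$ if $p>2$. This gives the first term of (2).

**Second term.** If $m=1$, (9) shows that the first term dominates. So assume that $m>1$, and hence $t=\tau$. Put
$$L=\lceil m^{1/d}\rceil,\qquad N=L^d\asymp m,\qquad\Delta=hN^{-1/s}/d .$$
For each $i\in\{0,\dots,L-1\}^d$, choose $\sigma_i\in\{0,1\}$, and place mass $h^k/(2N)$ at the *site* $\Delta i+\sigma_i\Delta e_2/2$. Since $s\le d$, all sites lie within $h$ of the origin. Add the image of $\gamma$ under $y\mapsto-ye_1$, now with $\ell=1/4$. Put the remaining mass at $-(h+\ell)e_1$. Call the result $\mu^\sigma$.

At points of the column, Assumption 1 was checked above. A ball of radius $r\le4h$ around a site contains at least
$$c\min\{N,\max(1,r/\Delta)^d\}\ge cN\min\{1,(r/h)^s\}$$
sites. As $s\le k$, its mass is at least $cr^k$. A ball of radius $r\in(4h,1]$ around a site has $\gamma$-mass at least $\min(r/2,1/4)^k/2$. So $\mu^\sigma\in\mathcal P_{k,a}$ for $a\le a_0(d,k)$.

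On the event $Z_1\ge1/2$, we have $|\theta\cdot x|\le1/4$ at the sites. As in (10), the normalizing constant is at most $Ch^k$. So each site has tilted mass at least $c/N$. If $\sigma_i\ne\sigma_i'$, then site $i$ of $\mu^\sigma$ is at least $\Delta/2$ from the support of $\mu^{\sigma'}$. Therefore
$$\mathcal T_p(\mu_\theta^\sigma,\mu_\theta^{\sigma'})\ge c\,\Delta^p\,\#\{i:\sigma_i\ne\sigma_i'\}/N .$$

Draw $\sigma$ uniformly, then the data, and then an independent $\sigma'$ from the posterior. Each site is missed by the data with probability at least $1-nh^k/(2N)\ge1/2$. At a missed site, $\sigma_i\ne\sigma_i'$ with conditional probability $1/2$. The pairs $(\sigma,\text{data})$ and $(\sigma',\text{data})$ have the same law. By the triangle inequality, the average risk is at least
$$2^{-p}\,\mathbb E\,\mathcal T_p(\mu_\theta^\sigma,\mu_\theta^{\sigma'})\ge c\Delta^p\ge c\,\tau^{-p}m^{-p/s}.$$
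∎

### A.5. PROOF OF COROLLARY 1

The first term of (2) equals $n^{-1/2}\tau^{k/2}(1+\rho\tau)^{-\min(p/2,1)}$. For $k\ge2$ it is nondecreasing in $\tau$. In the setting of part 1, this gives
$$\Psi_1=\min\Big\{\Big(\frac{t^k}{n(1+\rho t)}\Big)^{1/2},\ (1+\rho n^{1/k})^{-1/2}\Big\}+n^{-1/k},$$
and part 1 follows by solving for $n$.

For part 2, the first term is largest at $\tau=n^{1/k}$, where it equals the stated rate. The second term is $n^{-p/k}m^{p/k-p/s}\le n^{-p/k}$. Even with the logarithm, it is at most $Cn^{-\min(p/2,1)/k}$, which the stated rate dominates. ∎

### A.6. ON CAPS: PROOF OF THEOREM 3

Define the depth $y(x)=\max_{x'\in K}u\cdot x'-u\cdot x$. Let $h_{\max}\le2$ be its maximum on $K$, and fix a point $x^*\in K$ of depth $0$. Let $K(h)=\{x\in K:y(x)\le h\}$, with mass $V(h)$ and diameter $D(h)$. Define $h_n$ by $V(h_n)=1/n$, so that $D_n=D(h_n)$. We use three facts.

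(a) For $\lambda\ge1$, convexity gives $K(\lambda h)\subset x^*+\lambda(K(h)-x^*)$. Hence $V(\lambda h)\le\lambda^dV(h)$ and $D(\lambda h)\le\lambda D(h)$.

(b) For $h\le H\le h_{\max}$, we have $V(H)/H\ge cV(h)/h$. This is trivial if $h>H/4$. Otherwise, take cones from the sections of $K$ to a deepest point. Each section at a depth in $[H/4,H/2]$ contains a half-size copy of each section at a depth in $[0,h]$. Integrating gives the claim.

(c) For $h\le h_{\max}$, the cap $K(h)$ contains a ball of radius $r_*h/2$. This follows by contracting $K$ towards $x^*$.

Fix $t>0$, and write $\nu=\mu_{tu}$ and $\nu_n=\mu_{n,tu}$. Let $h$ be the point of $[h_n,h_{\max}]$ nearest to $1/t$.

**Step 1: localization.** We claim that
$$\int|x-x^*|\,d\nu+\Big\|\int|x-x^*|\,d\nu_n\Big\|_2\le CD(h).\tag{13}$$
This is trivial if $h=h_{\max}$. Otherwise $t\ge1/h$. By (a), $|x-x^*|\le D(h)(1+y(x)/h)$, so it suffices to bound the mean depths. These are nonincreasing in $t$, so we may take $t=1/h$.

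For $\alpha\in\{\mu,\mu_n\}$, Jensen's inequality gives
$$0\le\frac1{2h}\int y\,d\alpha_{tu}\le\log\frac{\int e^{-y/(2h)}d\alpha}{V(h)}-\log\frac{\int e^{-y/h}d\alpha}{V(h)} .$$
For $\alpha=\mu$, the first fraction is at most $C$ by (a), and the second is at least $1/e$.

For $\alpha=\mu_n$, the first fraction has mean at most $C$. For $\lambda\ge1$, the second is at least $e^{-\lambda}/2$ unless $\mu_n(K(\lambda h))<V(\lambda h)/2$. This event is impossible when $\lambda h\ge h_{\max}$. Otherwise its probability is at most $e^{-nV(\lambda h)/8}\le e^{-c\lambda}$, by (b) and $nV(h)\ge1$. So the mean depth divided by $h$ has an exponential tail, which proves (13).

If $h=h_n$, then (13) already gives the upper bound in the theorem.

**Step 2: weaker tilts.** Let $h>h_n$, so that $h=\min(1/t,h_{\max})$. Then $w\le e^2e^{-y/h}/V(h)$. In particular, $\|1-\bar w\|_2\le C(nV(h))^{-1/2}$.

By John's theorem, every convex body contains an ellipsoid whose concentric $d$-fold dilate contains the body. Let $\lambda_1\ge\dots\ge\lambda_d$ be the semi-axes of this ellipsoid for $K(h)$, and let $\lambda_1^0\ge\dots\ge\lambda_d^0$ be those for $K(h_n)$. Using (c) and $K(h_n)\subset K(h)$, we get
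$$\lambda_1\asymp D(h),\quad\lambda_d\asymp h,\quad\lambda_1^0\asymp D_n,\quad\lambda_d^0\asymp h_n,\quad\lambda_i^0\le d\lambda_i,\quad nV(h)\asymp\prod_i\frac{\lambda_i}{\lambda_i^0}.\tag{14}$$

Put $N_r=\prod_i(1+\lambda_i/r)$, and split $K$ into layers $L_j=\{(j-1)h\le y<jh\}$, $j\ge1$. By (a), the layer $L_j$ meets at most $Cj^dN_r$ cubes of $\mathcal Q_r$. It also has mass at most $j^dV(h)$ and lies within $jD(h)$ of $x^*$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{Q\in\mathcal Q_r}\mathbb E\,|(\tilde\nu-\nu)(Q\cap L_j)|\le Ce^{-j}j^d\sqrt{\frac{N_r}{nV(h)}} .$$

Apply (4) with $p=1$, $b=x^*$ and $r_0=D(h)$, choosing $J$ so that $r_J\in[D_n,2D_n)$. Summing over the layers and using (13), we obtain
$$\mathbb E\,\mathcal W_1(\nu_n,\nu)\le CD_n+C\sum_{l=0}^JF(r_l),\qquad F(r)^2:=\frac{r^2N_r}{nV(h)}\le Cr^2\prod_i\Big(\frac{\lambda_i^0}{\lambda_i}+\frac{\lambda_i^0}r\Big).$$
For $D_n\le r\le D(h)$, every factor in the product is bounded, by (14). There are two cases.

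- If $r\le h$, every factor is at most $CD_n/r$. Hence $F(r)\le CD_n(D_n/r)^{d/2-1}$.
- If $r>h$, the first factor is at most $CD_n/r$. The last is at most $Ch_n/h\le CD_n/D(h)$, by (a). Hence $F(r)\le CD_n(r/D(h))^{1/2}$.

Since $d\ge3$, both bounds sum geometrically to $CD_n$. This proves the upper bound.

**Step 3: the lower bound for the plug-in estimator.** Let $\nu_n'$ be an independent copy of $\nu_n$. Then $2\,\mathbb E\,\mathcal W_1(\nu_n,\nu)\ge\mathbb E\,\mathcal W_1(\nu_n,\nu_n')$. As $t\to\infty$, the right side tends to the expected distance between the shallowest points of the two samples.

With probability at least $e^{-2}$, each sample has exactly one point in $K(h_n)$. These two points are then independent and uniform on the cap. Contract the cap by a factor $1/4$ towards each end of a diameter. This gives two sets of relative volume $4^{-d}$ at distance at least $D_n/2$. So the limit is at least $cD_n$.

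**Step 4: the lower bound for all samplers.** Let $K_-=\{x\in K:y(x)\ge h_n\}$. Choose $x',x''\in K$ of depth less than $h_n$ with $|x'-x''|>D_n/2$. Put $K'=\operatorname{conv}(K_-\cup\{x'\})$ and $K''=\operatorname{conv}(K_-\cup\{x''\})$.

The points $x'$ and $x''$ are the unique shallowest points of these bodies. So the tilts of their uniform distributions converge to $\delta_{x'}$ and $\delta_{x''}$ as $t\to\infty$. Both uniform distributions dominate $\mu|_{K_-}$, so the sample laws satisfy $1-\mathrm{TV}\ge(1-1/n)^n\ge1/4$. For large $t$, Lemma 2 gives risk at least $D_n/16$ for one of the two. ∎

### A.7. ON RANDOM DIRECTIONS: PROOF OF THEOREM 4

Put $\ell=n^{-1/(2d-1)}$.

**Upper bound.** By (14), $1/n\asymp\prod_i\lambda_i^0\ge cD_nh_n^{d-1}$. So $D_n>\ell$ implies $h_n\le C\ell^2$. By (a), in all cases $D_n\le\ell+CD(\ell^2)$.

Write $U=Z/|Z|$ with $Z$ uniform on $B$. Let $f(z)=\max_{x\in K}z\cdot x$, which is convex and 1-Lipschitz. Every $x\in K(\ell^2)$ satisfies $Z\cdot x\ge f(Z)-\ell^2$. Hence, for $x,x'\in K(\ell^2)$,
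$$\ell(x_i-x_i')\le f(Z+\ell e_i)+f(Z-\ell e_i)-2f(Z)+2\ell^2 .$$
By (5), the second difference integrates to at most $2\ell^2$ on each line parallel to $e_i$. Therefore $\mathbb ED(\ell^2)\le C\ell$, and so $\mathbb ED_n(U)\le C\ell$.

**Lower bound.** Let
$$K_0=\{(x,y)\in\mathbb R^2\times\mathbb R^{d-2}:|x|+|y|\le1\}.$$
Take $J\ge3$ equally spaced unit vectors $v_j\in\mathbb R^2$, and put $\alpha=\pi/J$. The pieces $K_0\cap\{x\cdot v_j>\cos\alpha\}$ are disjoint. In each piece, $x$ ranges over a set of area at most $C\alpha^3$, and $|y|\le\alpha^2$. So each piece has volume at most $C\alpha^{2d-1}$.

For $\sigma\in\{+,-\}^J$, let $K_\sigma$ be $K_0$ with the pieces having $\sigma_j=-$ removed. This body is convex and contains $\frac12B$, so it belongs to $\mathcal K$. Choose $J$ so that $\alpha\asymp\ell$ and flipping one sign changes the uniform distribution by at most $1/(2n)$ in total variation. The two sample laws are then within $1/2$.

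Write $U=(U',U'')\in\mathbb R^2\times\mathbb R^{d-2}$. With probability at least $c$, we have $|U''|\le|U'|/5$ and the oriented angle $\varphi$ from some $v_j$ to $U'$ lies in $[\alpha/4,\alpha/2]$. Fix such a $U$. Rotate so that $v_j=e_1$, and rescale $U$ so that $U'=(\cos\varphi,\sin\varphi)$.

If $\sigma_j=+$, the unique maximizer of $U\cdot(x,y)$ on $K_\sigma$ is $(U',0)$.

If $\sigma_j=-$, put $v=(\cos\alpha,\sin\alpha)$. Write $U'=Av+A'e_1$, where $A=\sin\varphi/\sin\alpha\ge1/4$ and $A'>0$. On $K_\sigma$,
$$U\cdot(x,y)\le A\,v\cdot x+\tfrac15|y|+A'x_1\le A+A'\cos\alpha ,$$
with equality throughout only at the point $(v,0)\in K_\sigma$.

The two maximizers are at least $c\alpha$ apart. As $t\to\infty$, the two tilts converge to the point masses at these maximizers. Draw $\sigma$ uniformly, and apply Lemma 2 for each such $U$ to the pairs obtained by flipping $\sigma_j$. The resulting lower bound does not depend on the sampler. By dominated convergence, it is at least $c\alpha\asymp\ell$ for all large $t$. ∎

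### A.8. ON DIFFUSION: PROOF OF COROLLARY 2

If the reverse equation is started from $\mu_{n,\theta}P_T$, it ends at $\mu_{n,\theta}P_{T_0}$. The data processing inequality and the bounded support therefore give
$$\mathrm{TV}(\hat q,\mu_{n,\theta}P_{T_0})\le\mathrm{TV}\big(N(0,I),\mu_{n,\theta}P_T\big)\le Ce^{-T}.$$

The forward coupling gives $\mathcal T_p(\mu_{n,\theta}P_{T_0},\mu_{n,\theta})\le CT_0^{p/2}$. Projection onto $B$ increases neither $\mathcal T_p$ nor $\mathrm{TV}$, and $\mathcal T_p\le2^p\,\mathrm{TV}$ for measures on $B$. Together with Theorem 1, this proves the first bound.

For the second, compare Gaussians with a common covariance to get $\mathrm{TV}(\delta_xP_{T_0},\delta_{x'}P_{T_0})\le C|x-x'|/\sqrt{T_0}$. Integrate this over an optimal $\mathcal W_1$ coupling of $\mu_{n,\theta}$ and $\mu_\theta$, and apply Theorem 1. ∎
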